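# Modular Sharing at the Oracle Rate: Learning with Unknown Hypermodules and Alignments in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of architectures can be cut into $L$ parameter blocks of size $b$, each generated by one of $K$ shared hypermodules from a context of size $c$. If the modules were known, each block would cost about $c+\log K$ parameters to learn instead of $b$. Can this saving be obtained efficiently when the modules and their alignment are unknown, and all blocks of an architecture interact through one loss? This paper proves that it can. First, a gradient estimator is constructed for arbitrary differentiable architectures, with effective dimension $L(c+\log K)+\mathrm{poly}(b,K,2^c)$. It is then turned into a learner for well-conditioned, possibly nonconvex losses, which runs in polynomial time for every fixed $c$. For large models, its error matches, up to a constant, a lower bound for learners that are told the modules. The modules need not be separated or equally used, sharing may be approximate, and the gradient noise needs only four moments.

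## 1 Introduction

Weight sharing is a main source of generalization in deep learning, and its pattern is usually fixed by a designer. Meyerson and Miikkulainen [1] proposed to learn the pattern instead. Their method, modular universal reparameterization (MUiR), cuts any set of architectures into equally-sized blocks, called *pseudo-tasks*. It generates each block from a shared *hypermodule*, and searches for the *alignment* of blocks to hypermodules while training both. The method improved models for vision, language, and genomics.

Their analysis treats an idealized search, in which locations are scored separately and exactly, and one fixed module is best everywhere. The learning problem is harder. Good modules are needed to find the alignment, and a good alignment is needed to train the modules. Moreover, a pseudo-task has no data and no loss of its own. Its gradient depends on the errors of all other blocks, and is computed from the same examples as theirs. Even a single architecture with a single dataset poses the full problem.

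This raises the question behind the framework: If a modular solution exists, can an efficient learner obtain its full statistical benefit without being told what is shared, or where?

This paper gives a positive answer. The approach builds a library of candidate directions from high-order statistics of the gradient blocks, and lets each location choose from it. Theorem 3.1 bounds the error of the resulting gradient estimate for any architecture. Theorem 3.2, the main result, is an end-to-end learning guarantee at every accuracy. Theorem 4.1 shows that its rate is optimal, and that separate training of the tasks can be worse by a factor of order $b/(c+\log K)$.

## 2 Problem Statement and Related Work

The problem is the following: *Given (architecture, task) pairs whose optimal blocks are approximately generated by $K$ hypermodules, learn them as accurately as if the hypermodules were known.* A solution has three requirements: (i) the modules and the alignment are unknown and arbitrary; (ii) blocks may be coupled through a common loss and common data; (iii) the cost per block is $O(c+\log K)$, in polynomial time. No earlier method appears to meet all three.

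The classical relaxation stacks the blocks into a matrix of rank at most $Kc$ and penalizes its nuclear norm [2, 3]. It meets (i) and (ii), but pays $\min(Kc,b)$ per block. It therefore saves nothing once $Kc\ge b$, as in the cross-domain experiments of [1].

Projected gradient descent can use the modular constraint directly, given a projection onto it. Roulet et al. [4] analyze this method for scalar blocks, where projection is one-dimensional $k$-means. For vector blocks, projection is an NP-hard clustering problem. Hegde, Indyk, and Schmidt [5] show that approximate "head" and "tail" projections suffice in compressed sensing. The outer loop below follows their template. The main difficulty is to find a substitute for the head projection, since each gradient block is far shorter than its noise.

Another line of work gives each block its own data, and so does not meet (ii). It includes blind compressed sensing [6] and meta-learning of $K$ linear regressions. For the latter, polynomial-time methods use tasks with about $\sqrt K$ examples [7, 8], or $K^\delta$ examples with an exponent that grows as $\delta\to0$ [9]. Theory for modular networks addresses identifiability [10] and scaling laws [11], but does not establish (iii).

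Finally, Liu and Li [12] and Diakonikolas and Kane [13] showed how to handle moments of logarithmic order by projecting after each tensor factor. This idea recently gave polynomial-time learners for mixtures of spherical Gaussians [14] and of Gaussian regressions [15]. The latter work also uses pilot scales and random decoding of compressed moments. These results concern independent draws from a mixture of few components. Coupling removes both properties: gradient blocks are dependent, and their means need not cluster even when the solution is exactly modular.

This paper uses the recursion of [12, 13], and supplies the concentration and filtering arguments that coupling requires. It also draws on Gaussian tensor contraction [16], random rounding to reuse randomness [17], matching pursuit [18], and bicriteria clustering [19].

## 3 Library-based Gradient Descent

This section formalizes the setting, introduces the gradient estimator, and combines it with periodic recompression of the parameters.

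### 3.1 Modular parameters and gradient noise

Write the parameters of all architectures as $\theta=(\theta_1,\dots,\theta_L)\in(\mathbb R^b)^L$, with the Euclidean norm. A hypermodule is a matrix $H_k\in\mathbb R^{b\times c}$. Given an alignment $\psi$ and contexts $z_\ell\in\mathbb R^c$, the generated blocks are $\theta_\ell=H_{\psi(\ell)}z_\ell$. Let $\mathcal M(K,c)$ be the set of all parameters generated in this way, i.e., those whose blocks lie in a union of $K$ subspaces of dimension at most $c$. The associated *modular norm* is

$$
\|g\|_{K,c}=\max_{\Delta\in\mathcal M(K,c),\,\|\Delta\|\le1}\langle g,\Delta\rangle
=\max_{Q_1,\dots,Q_K}\Big(\sum_\ell\max_k\|Q_kg_\ell\|^2\Big)^{1/2},
$$

where the $Q_k$ are orthogonal projections of rank at most $c$.

Let $F$ be the sum of the population losses of the $T\ge1$ tasks. An *example* consists of one data point from each task. At a point $\theta$, it yields a stochastic gradient $G$ with mean $g=\nabla F(\theta)$. The only assumption on the noise is

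$$
\mathbb E\langle u,G-g\rangle^4\le\nu^4\quad\text{for all unit }u\in\mathbb R^{Lb}.\tag{1}
$$

Examples are independent, but the blocks of one gradient may be dependent.

Throughout, $K\ge2$, $c\ge1$, logarithms are natural, and

$$
d=c+\log K,\qquad P=(be^{d})^{C},\qquad D=Ld+P .
$$

The constant $C$ depends only on the parameter $\gamma$ or $\kappa$ of the result at hand. It may grow from line to line, and $P$ and $D$ grow with it. Importantly, $P$ does not depend on $L$. Runtimes count real arithmetic, Gaussian and uniform draws, and symmetric eigendecompositions.

### 3.2 Estimating the gradient through a library

The mean of $N$ stochastic gradients can have squared error of order $\nu^2Lb/N$. Algorithm 1 avoids this cost by splitting the examples into $O(d)$ minibatches. Tensor products of a block across independent minibatches estimate tensor powers of its gradient without bias. At order $O(d)$, these powers reveal directions shared by as little as an $e^{-O(d)}$ fraction of the locations. This yields a library of $e^{O(d)}$ directions, and choosing among them costs $O(d)$ per block.

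> **Algorithm 1: One round of library estimation.** The parameters $q,I,P_0$ are set in S.2. Each line uses fresh minibatch means.
>
> 1. From minibatches $X,X'$, form the symmetric part $\widehat W$ of $\sum_\ell X_\ell X_\ell'^{\top}$. If $\operatorname{tr}\widehat W\le0$, return $h=0$. Let $\Pi$ project onto the top $q$ eigenvectors, and set $\rho_0=2(\operatorname{tr}\widehat W/L)^{1/2}$.
> 2. From a minibatch $X''$, set $\rho_\ell=\rho_0+2\|\Pi X''_\ell\|$ and $p_\ell=\rho_\ell^2/\sum_{k=1}^L\rho_k^2$. Call $\ell$ *heavy* if $p_\ell>1/P_0$, and *light* otherwise.
> 3. For $i=0,\dots,I$, build a library (Lemma S.1) from the light blocks projected by $\Pi$, with weights $p_\ell$ and scales $\lambda_{\ell,i}=\max(\rho_0,2^{-i}\rho_\ell)$. All $i$ use the same minibatches. Let $U$ be the union of the libraries.
> 4. For each light $\ell$ and $u\in U$, let $\hat a_{\ell,u}$ be the median of $\langle u,X_\ell\rangle$ over $O(d)$ minibatches. Set $h_\ell=\hat a_{\ell,u}u$ for a $u$ maximizing $|\hat a_{\ell,u}|$.
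> 5. For each heavy $\ell$, let $h_\ell$ be block $\ell$ of one more minibatch. Return $h$.

Repeating this round a constant number of times on the residual gives the following result (proof in S.1 and S.2).

**Theorem 3.1.** *Fix $\gamma\in(0,1)$. Given $K$, $c$, and $N\ge P$ i.i.d. vectors with mean $g$ satisfying Eq. 1, one can compute in time $\mathrm{poly}(N,L)$ an estimate $\hat g\in\mathcal M(P,C)$, together with its subspaces, such that*

$$
\mathbb E\|g-\hat g\|_{K,c}^2\le\gamma^2\|g\|^2+\frac{C\nu^2D}{N},
\qquad
\mathbb E\|g-\hat g\|^2\le\|g\|^2+\frac{C\nu^2D}{N}.
$$

Nothing is assumed about $g$, and $\nu$ need not be known. The first bound says that $\hat g$ is accurate for every choice of hypermodules and alignment at once. The second says that it carries only $D$ dimensions' worth of noise in total.

### 3.3 Interleaving descent with recompression

Each gradient step increases the number of subspaces in use. Algorithm 2 therefore recompresses the parameters after a constant number of steps. A *cell* is the set of locations currently assigned to one subspace.

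> **Algorithm 2: Library-based gradient descent.** In each phase:
>
> 1. Recompress $\theta$ to $O(K\log L)$ subspaces of dimension at most $2c$ (Lemma S.4).
> 2. Repeat $J$ times: draw fresh examples, apply Theorem 3.1 within each cell (Lemma S.3), and set $\theta\leftarrow\theta-\eta\hat g$.
>
> After the last phase, recompress and return $\theta$.

An end-to-end guarantee requires that the original architectures be trainable. Assume that for some $\theta^\star$ and $\kappa\ge1$, and all $\theta$,

$$
\langle\nabla F(\theta),\theta-\theta^\star\rangle\ge\frac{\|\theta-\theta^\star\|^2}{\kappa},\qquad
\|\nabla F(\theta)\|\le\|\theta-\theta^\star\|,\qquad
\nu(\theta)^2\le\sigma^2+\kappa\|\theta-\theta^\star\|^2.\tag{2}
$$

The first two conditions are the restricted secant inequality and the upper error bound [20]. After scaling, they hold for all smooth strongly convex losses, and they also allow nonconvex ones. The main result is the following (proof in S.3).

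**Theorem 3.2.** *Assume Eq. 2, and let $a=\operatorname{dist}(\theta^\star,\mathcal M(K,c))$. Given $K,c,\kappa,\sigma$, numbers $0<\varepsilon\le r$, and any start within distance $r$ of $\theta^\star$, Algorithm 2 uses*

$$
N\le C\,\big(L(c+\log K)+P\big)\Big(\frac{\sigma^2}{\varepsilon^2}+\log\frac{2r}{\varepsilon}\Big)
$$

*examples and time $\mathrm{poly}(N,L^c)$. It returns $\hat\theta\in\mathcal M(\lfloor2K\log L\rfloor+1,\,2c)$ with*

$$
\mathbb E\|\hat\theta-\theta^\star\|^2\le\varepsilon^2+Ca^2 .
$$

*If Eq. 2 holds only within distance $r_1$ of $\theta^\star$, the same bound holds for the expectation restricted to an event of probability at least $1-C(r^2+a^2\log(2r/\varepsilon))/r_1^2$.*

The distance $a$ need not be known, and $C$ and $P$ do not depend on $\varepsilon$. When $\sigma=a=0$, convergence to $\theta^\star$ is geometric. Table 1 compares the rates.

**Table 1.** *Cost of learning a modular model.* For Gaussian linear regression with $\theta^\star\in\mathcal M(K,c)$ and enough examples, the squared error is of order $\sigma^2/N$ times the effective dimension.

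| Method | Effective dimension |
|---|---|
| No sharing | $Lb$ |
| Nuclear norm [3] | $\min(Kc,b)\,(L+b)$ |
| Algorithm 2 | $L(c+\log K)+P$ |
| Lower bound with known modules | $L(c+\log K)$ |

For convex losses and fixed relative accuracy, no conditioning is needed (proof in S.4).

**Theorem 3.3.** *Fix $\gamma\in(0,1)$. Let $F$ be convex with $\|\nabla F\|\le G_0$, and let Eq. 1 hold everywhere with a known $\nu$. Given $r$ and $N=\lceil C(P+\nu^2D/G_0^2)\rceil$ examples, one can compute in time $\mathrm{poly}(N,L)$ a point $\hat\theta$ with $\mathbb EF(\hat\theta)\le F(\theta^\circ)+\gamma G_0r$ for every $\theta^\circ\in\mathcal M(K,c)$ of norm at most $r$.*

## 4 Applications

This section first shows that the rate is optimal on linear tasks, and then verifies Eq. 2 for a family of diverse architectures.

### 4.1 Optimality on linear tasks

Let each task be a linear regression with standard Gaussian inputs, Gaussian noise of variance $\sigma^2$, and $N$ examples. The following lower bounds hold regardless of runtime (proof in S.5).

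**Theorem 4.1.** *(a) If $b\ge\max(c,\log K)$, there are $K$ hypermodules such that every learner, even one that knows them, has expected squared error $\Omega(\sigma^2Ld/N)$ on some $\theta^\star$ that they generate.*

*(b) If every task has $L/T\le K$ blocks, then every learner that trains each task on its own data has total expected squared error $\Omega(\sigma^2Lb/N)$ on some $\theta^\star\in\mathcal M(K,1)$.*

Suppose that $L\ge P$, and that $N$ is large enough for the logarithmic term in Theorem 3.2 not to dominate. Then Algorithm 2 has error $O(\sigma^2Ld/N)$ on all of $\mathcal M(K,c)$. Thus, not knowing the modules costs only a constant factor. In the setting of part (b), sharing across tasks gains a factor of order $b/d$.

### 4.2 Sharing across diverse architectures

Suppose a task has the form $y=\varphi(A\theta^\star)+\xi$ and is trained with squared loss. Here $A$ is a matrix that depends on the input, and $\varphi$ acts coordinatewise with slopes in $[1/k,1]$. This form includes dense layers and convolutional layers of any dimension with leaky activations. Assume that $I/k\preceq\mathbb EA^\top A\preceq I$ and $\mathbb E\|Au\|^8\le k^8$ for unit $u$. Let $\xi$ be independent and centered, with fourth moment at most $\sigma_0^4$ in every direction.

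With $\Delta=\theta-\theta^\star$, the stochastic gradient is

$$
G=A^\top SA\Delta-A^\top\operatorname{diag}(\varphi'(A\theta))\,\xi,
$$

where $S$ is diagonal with entries in $[k^{-2},1]$. Hence $\langle g,\Delta\rangle\ge k^{-3}\|\Delta\|^2$. Cauchy–Schwarz gives $\|g\|\le\|\Delta\|$ and $\nu\le2k^2\|\Delta\|+2k\sigma_0$. Thus Eq. 2 holds globally, although the loss need not be convex.

Joining independent tasks preserves the first two conditions, and the joint $\nu$ is at most $3^{1/4}$ times the largest individual one. So Theorem 3.2 applies to any collection of such tasks, with different sizes, input distributions, layer types, and activations.

## 5 Discussion and Future Work

The results concern the hypermodule framework. They do not prove that the evolutionary search of [1] attains the same rate. The constants are very large, so $L\ge P$ is an asymptotic regime well beyond the size of those experiments. The exponent in $P$ depends on $\kappa$, and recompression takes time $L^{O(c)}$. Removing these dependencies is open.

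For general deep networks, Theorem 3.1 applies wherever the gradient noise has four moments. The end-to-end results apply under Eq. 2, possibly locally, or to convex problems such as fitting a modular update to a linearized network. They give no global convergence guarantee for arbitrary deep networks. They also bound the error summed over tasks, and guarantees for individual tasks would be a useful refinement.

## 6 Conclusion

This paper showed that an unknown pattern of weight sharing can be exploited optimally in polynomial time, even when the blocks are visible only through a common loss. In a large, well-conditioned model, each pseudo-task costs the size of its context plus the logarithm of the number of modules. Discovering the modules adds a cost that does not grow with the model.

## S Supplemental Material

A minibatch is the mean of $B$ stochastic gradients. Put $\tau^2=\nu^2/B$. In every unit direction, its noise has variance at most $\tau^2$ and fourth moment at most $3\tau^4$.

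One consequence of Weyl's inequality is used twice. Suppose $W\succeq0$, $\widehat W$ is symmetric, and $x$ is orthogonal to the top $k$ eigenvectors of $\widehat W$, with $\|x\|\le1$. Then

$$
x^\top Wx\le\operatorname{tr}(W)/k+2\|\widehat W-W\|_{\rm op}.\tag{3}
$$

### S.1 Construction of the library

In this subsection, blocks lie in $\mathbb R^q$. Fix weights $p_\ell\ge0$ with $\sum p_\ell\le1$, and positive scales $\lambda_\ell\ge\tau$. Put $\mu_\ell=g_\ell/\lambda_\ell$, and call $\ell$ *small* if $\|\mu_\ell\|\le1$. A unit vector $v$ is *$(\alpha,\beta)$-popular* if the small locations with $|\langle v,\mu_\ell\rangle|\ge\beta$ have total weight at least $\alpha$. The other $\mu_\ell$ may be arbitrarily large.

**Lemma S.1.** *For every $\beta\in(0,1)$ there are $C_\beta$ and $\beta'\in(0,1)$ with the following property. Let $\alpha\in(0,1/2]$ and $s=\lceil\log(q/\alpha)\rceil$. Suppose $B\ge e^{C_\beta s}$ and $p_{\max}=\max_\ell p_\ell\le e^{-C_\beta s}$. From at most $C_\beta s$ minibatches, one can compute in time $\mathrm{poly}(L,e^s)$ a list of at most $e^{C_\beta s}$ unit vectors. For each fixed $(\alpha,\beta)$-popular $v$, with probability at least $1/2$ the list contains a $u$ with $|\langle u,v\rangle|\ge\beta'$.*

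*Proof.* Implicit constants depend only on $\beta$. From $n=O(s)$ minibatches $X^j$, form

$$
Y^j_\ell=X^j_\ell/\lambda_\ell+Z^j_\ell,
$$

where the $Z^j_\ell$ are independent standard Gaussian vectors. For each $\ell$, the *copies* $Y_\ell^1,\dots,Y_\ell^n$ are i.i.d., with mean $\mu_\ell$ and covariance between $I$ and $2I$.

**Step 1: Averages over coupled locations concentrate.** For a measurable $f:(\mathbb R^q)^n\to[-1,1]$, consider the *query* $V_f=\sum_\ell p_\ell f(Y_\ell^1,\dots,Y_\ell^n)$. The claim is that

$$
\operatorname{Var}V_f\le3n\,(p_{\max}+q^2/B).\tag{4}
$$

Given the data, the variance due to the Gaussians is at most $p_{\max}$. The conditional mean is $H=\sum_\ell p_\ell\bar f(X^1_\ell/\lambda_\ell,\dots,X^n_\ell/\lambda_\ell)$, where $\bar f(x)=\mathbb Ef(x+Z)$. The first two derivatives of $\bar f$ along a unit vector $u$ are $\mathbb E[f(x+Z)\langle u,Z\rangle]$ and $\mathbb E[f(x+Z)(\langle u,Z\rangle^2-1)]$. Their magnitudes are at most $1$ and $\sqrt2$.

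Let $\xi$ be the gradient noise of example $i$, and let $H_i$ be $H$ with $\xi$ replaced by zero. Taylor's theorem gives

$$
H-H_i=\sum_\ell\frac{p_\ell\langle x_\ell,\xi_\ell\rangle}{B\lambda_\ell}+\mathrm{rem},
\qquad
|\mathrm{rem}|\le\sum_\ell\frac{p_\ell\|\xi_\ell\|^2}{B^2\lambda_\ell^2},
$$

where the $x_\ell$ are independent of $\xi$ and have norm at most $1$. By Eq. 1, the linear term has second moment at most $p_{\max}/B$. Since $\|\xi_\ell\|^2$ has $L^2$ norm at most $q\nu^2$, the remainder has $L^2$ norm at most $q/B$. The Efron–Stein inequality $\operatorname{Var}H\le\sum_i\mathbb E(H-H_i)^2$, summed over the $nB$ examples, proves Eq. 4.

The same minibatches can now answer $m$ adaptive queries to accuracy $\zeta$. Round each $V_f$ down to a grid of mesh $\zeta$ with a fresh uniform offset. Compare this with a reference run that rounds the exact means $\mathbb EV_f$ using the same offsets. The reference queries are independent of the copies. For each of them, a grid point separates $V_f$ from its mean with probability at most $(\operatorname{Var}V_f)^{1/2}/\zeta$. If this never happens, the two runs coincide.

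Below, $m$ and $1/\zeta$ are $e^{O(s)}$. For large $C_\beta$, the runs therefore coincide with probability at least $0.9$. The rest of the proof analyzes the reference run, with its offsets fixed.

**Step 2: Large second moments can be detected.** Let $f$ be a multilinear form of degree $k$, and take $n_0\ge160k$ copies at any one location. The claim is that, except with probability $e^{-n_0/640}$, some increasing $k$-tuple of these copies satisfies

$$
f^2\ge2^{-k}\,\mathbb Ef(Y^1,\dots,Y^k)^2.\tag{5}
$$

For unit $u$, the centered fourth moment of $\langle u,Y\rangle$ is at most $3+6+3=12$. Hence

$$
\mathbb E\langle u,Y\rangle^4\le(|\langle u,\mu\rangle|+12^{1/4})^4\le20(\langle u,\mu\rangle^2+1)^2\le20(\mathbb E\langle u,Y\rangle^2)^2 .
$$

By Minkowski's inequality, every positive semidefinite quadratic form $Q$ satisfies $\mathbb EQ(Y)^2\le20(\mathbb EQ(Y))^2$. Paley–Zygmund then gives $\Pr[Q(Y)\ge\frac12\mathbb EQ(Y)]\ge1/80$.

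Scan the copies in order. Having accepted $y_1,\dots,y_i$, let $Q(y)$ be the mean of $f(y_1,\dots,y_i,y,\cdot)^2$ over fresh copies in the remaining slots. Accept the next copy if its $Q$-value is at least $\frac12\mathbb EQ(Y)$. Each copy is accepted with conditional probability at least $1/80$, and $k$ acceptances give Eq. 5. A Chernoff bound proves the claim.

**Step 3: Tensor powers can be compressed.** Set

$$
\delta=\frac{\sqrt\alpha\,\beta^s}{8s},\qquad
n_0=\Big\lceil640\log\frac{9^sq}{\delta^4}\Big\rceil,\qquad
R=\Big\lceil\frac{4^s2^{n_0+1}9^sq}{\delta^4}\Big\rceil,\qquad n=n_0+2s.
$$

Then $n=O(s)$ and $R=e^{O(s)}$. Matrices $\Phi_j$ acting on $(\mathbb R^q)^{\otimes j}$, each with at most $R$ orthonormal rows, are built recursively from $\Phi_0=1$.

At stage $j\le s$, put $\Psi=\Phi_{j-1}\otimes I$, which has at most $Rq$ rows. At location $\ell$, let $y=\Psi(Y^1\otimes\dots\otimes Y^j)$ and $\Gamma_\ell=\mathbb Eyy^\top$. The mean of $y$ is $\Psi\mu_\ell^{\otimes j}$, and $\Gamma_\ell\preceq3^sI$ if $\ell$ is small.

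*Clipping.* Let $M=9^sRq/\delta^2$, $\bar y=y\,\mathbf 1\{\|y\|^2\le M\}$, and $m_\ell=\mathbb E\bar y$. Every location satisfies $\|m_\ell\|^2\le\min(M,\|\Gamma_\ell\|_F)$. For small $\ell$, Cauchy–Schwarz and Markov's inequality give

$$
\|m_\ell-\Psi\mu_\ell^{\otimes j}\|^2\le3^s\Pr[\|y\|^2>M]\le\delta^2.\tag{6}
$$

*Filtering.* Consider the multilinear form

$$
f=\langle\Psi(Y^1\otimes\dots\otimes Y^j),\ \Psi(Y^{j+1}\otimes\dots\otimes Y^{2j})\rangle,
\qquad \mathbb Ef^2=\|\Gamma_\ell\|_F^2 .
$$

Put $\Theta=2^{n_0+1}9^sRq$. Let $w=1$ if $f^2\le\Theta$ on every increasing $2j$-tuple of the last $n_0$ copies, and $w=0$ otherwise. Write $w_\ell=\mathbb Ew$.

A small location has $\|\Gamma_\ell\|_F^2\le9^sRq$. Markov's inequality and a union bound over at most $2^{n_0}$ tuples give $w_\ell\ge1/2$. An arbitrary location either has $\|\Gamma_\ell\|_F^2\le4^s\Theta$, or has $w_\ell\le e^{-n_0/640}$ by Step 2. In both cases,

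$$
w_\ell\|m_\ell\|^2\le\max\big(\sqrt{4^s\Theta},\ Me^{-n_0/640}\big)\le\delta^2R .
$$

*Projection.* The matrix $W=\sum_\ell p_\ell w_\ell m_\ell m_\ell^\top$ is thus positive semidefinite, with trace at most $\delta^2R$. It equals the mean of $\sum_\ell p_\ell\,w\,\bar y\bar y'^\top$, where $\bar y'$ is formed from copies $j+1,\dots,2j$. After division by $M$, each entry is a query. Step 1, with $\zeta=\delta^2/(MRq)$, gives a symmetric $\widehat W$ with $\|\widehat W-W\|_{\rm op}\le\delta^2$. All stages together use at most $s(Rq)^2$ queries, each computable in time $Le^{O(s)}$.

Let the rows of $O_j$ be the top $R$ eigenvectors of $\widehat W$, or all of them if there are fewer. Set $\Phi_j=O_j\Psi$.

For a function $t$ of the locations, write $|t|_p=(\sum_{\ell\text{ small}}p_\ell t_\ell^2)^{1/2}$. If $\|x\|\le1$ and $O_jx=0$, Eq. 3 gives $x^\top Wx\le3\delta^2$. Together with $w_\ell\ge1/2$ and Eq. 6, this yields

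$$
\big|\langle x,\Psi\mu_\ell^{\otimes j}\rangle\big|_p\le(\sqrt6+1)\delta\le4\delta.\tag{7}
$$

Now let $v$ be popular, and put $k_j(\ell)=\langle\Phi_jv^{\otimes j},\Phi_j\mu_\ell^{\otimes j}\rangle$. Then

$$
k_{j-1}(\ell)\langle v,\mu_\ell\rangle-k_j(\ell)=\langle(I-O_j^\top O_j)\Psi v^{\otimes j},\ \Psi\mu_\ell^{\otimes j}\rangle .
$$

Since $|\langle v,\mu_\ell\rangle|\le1$ at small locations, Eq. 7 telescopes to $|\langle v,\mu_\ell\rangle^s-k_s(\ell)|_p\le4s\delta$. Therefore

$$
\|\Phi_sv^{\otimes s}\|\ge|k_s|_p\ge\sqrt\alpha\,\beta^s-4s\delta=\tfrac12\sqrt\alpha\,\beta^s .
$$

It follows that there is a constant $t_0\ge1$, depending only on $\beta$, such that every popular $v$ satisfies

$$
t_0^{2s}\,\|\Phi_sv^{\otimes s}\|^2>10^sR.\tag{8}
$$

**Step 4: Random contractions expose popular directions.** Draw standard Gaussian vectors $z_1,\dots,z_s$. Let $T_i$ be $\Phi_s$ with its first $i$ slots contracted against $z_1,\dots,z_i$. For $i<s$, define the $q\times q$ matrix $M_i\succeq0$ by $z^\top M_iz=\|T_i(z\otimes\cdot)\|_F^2$, so that $\operatorname{tr}M_i=\|T_i\|_F^2$. A *trial* outputs an orthonormal eigenbasis of each $M_i$. These matrices are computed from the $O_j$ in time $\mathrm{poly}(R,q,s)$, by a forward pass through the contracted slots and a backward recursion of Gram matrices through the others.

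Write $z_{i+1}=tv+z^\perp$ with $z^\perp\perp v$. Consider the conditions

$$
t\in[t_0,2t_0],\qquad
\langle T_iv^{\otimes(s-i)},\,T_i(z^\perp\otimes v^{\otimes(s-i-1)})\rangle\ge0,\qquad
z^{\perp\top}M_iz^\perp\le4\operatorname{tr}M_i .
$$

Given the past, the second has probability at least $1/2$ by symmetry, and the third at least $3/4$ by Markov's inequality. Both are independent of the first. So all conditions hold at all $s$ steps with probability $e^{-O(s)}$.

On this event, $\|T_iv^{\otimes(s-i)}\|$ grows by a factor of at least $t_0$ at each step. In particular, no $M_i$ vanishes. Suppose that $v^\top M_iv<\operatorname{tr}M_i/(4t_0^2)$ for every $i$. Then

$$
\|T_{i+1}\|_F^2\le2t^2v^\top M_iv+2z^{\perp\top}M_iz^\perp\le10\|T_i\|_F^2 .
$$

Since $\|T_0\|_F^2\le R$, this contradicts Eq. 8. Hence some $i$ has $v^\top M_iv/\operatorname{tr}M_i\ge1/(4t_0^2)$. This ratio is a weighted average of $\langle u,v\rangle^2$ over the eigenbasis of $M_i$. So one eigenvector has $|\langle u,v\rangle|\ge\beta':=1/(2t_0)$.

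The union of $e^{O(s)}$ independent trials succeeds with probability at least $0.9$. Together with Step 1, this proves the lemma. The bounds on list size and runtime hold on every input. ∎

### S.2 Proof of Theorem 3.1

The first lemma shows that one round captures a constant fraction of the gradient whenever some reparameterization does.

**Lemma S.2.** *For every $\gamma\in(0,1)$ there is $\gamma'\in(0,1)$ such that, from $N\ge P$ examples, Algorithm 1 returns $h\in\mathcal M(P,1)$ with*

$$
\mathbb E\|g-h\|^2\le\|g\|^2-\gamma'\|g\|^2\,\mathbf 1\{\|g\|_{K,c}\ge\gamma\|g\|\}+C\nu^2D/N .
$$

*Proof.* Let $q=\min(b,\lceil16Kc/\gamma^2\rceil)$, and let $I$ be the least integer with $4^I\ge8960q/\gamma^2$. Use Lemma S.1 with

$$
\beta=\frac{\gamma^3}{1280},\qquad\alpha=\frac{\gamma^4}{2^{21}\,q\,(I+1)\,K5^c}.
$$

Then $s\le Cd$ and $|U|\le e^{Cd}$. Let $P_0$ be a sufficiently large power of $be^d$. The algorithm uses at most $Cd$ minibatches, so $N\ge P$ ensures $B\ge P_0$ and $\tau^2\le C\nu^2d/N$. There are at most $P_0$ heavy locations, so $h\in\mathcal M(P,1)$.

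**Cost of selection.** In Line 4, use an odd number $n_1\ge3+\log_2|U|$ of minibatches. Let $e_\ell=\max_u|\hat a_{\ell,u}-\langle u,g_\ell\rangle|$. A median deviates only if half of its terms do. For $t\ge4$, Chebyshev's inequality therefore gives

$$
\Pr[e_\ell>t\tau]\le|U|(2/t)^{n_1}\le(4/t)^3 ,
$$

and so $\mathbb Ee_\ell^2\le48\tau^2$.

Let $a_\ell=\max_{u\in U}|\langle u,g_\ell\rangle|$. The selected $u$ has $|\langle u,g_\ell\rangle|\ge a_\ell-2e_\ell$, which implies

$$
\|g_\ell-h_\ell\|^2\le\|g_\ell\|^2-\langle u,g_\ell\rangle^2+e_\ell^2\le\|g_\ell\|^2-\tfrac12a_\ell^2+5e_\ell^2 .
$$

Each heavy block has expected squared error at most $b\tau^2$. Hence

$$
\mathbb E\|g-h\|^2\le\|g\|^2-\mathbb E\,\mathrm{gain}+\tau^2(240L+bP_0),
\qquad
\mathrm{gain}=\sum_{\rm heavy}\|g_\ell\|^2+\frac12\sum_{\rm light}a_\ell^2,
$$

with gain zero if Line 1 returns.

It remains to show that $\mathbb E\,\mathrm{gain}\ge\gamma'\|g\|^2$ when $\|g\|_{K,c}\ge\gamma\|g\|>0$. Normalize $\|g\|=1$. One may assume

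$$
\tau^2(L+P_0)\le\gamma^2/1280,\tag{9}
$$

since otherwise $\gamma'\|g\|^2$ is absorbed by the noise term.

**Line 1 preserves the modular part.** Let $W=\sum_\ell g_\ell g_\ell^\top$, which has trace $1$. Expand $\sum_\ell X_\ell X_\ell'^\top-W$ into its three uncorrelated noise terms. Bounding the variance of each entry gives

$$
\mathbb E\|\widehat W-W\|_F^2\le2b\tau^2+b^2\tau^4L\le3b^2/P_0 .
$$

So with probability at least $0.9$, $\|\widehat W-W\|_F\le\min\{\gamma^2/(16Kc),\,1/(2\sqrt b)\}$. Condition on such an outcome. Then $\rho_0^2\in[2/L,6/L]$, and all scales $\lambda_{\ell,i}$ are at least $\tau$.

Put $g'_\ell=\Pi g_\ell$. By Eq. 3,

$$
\|g-g'\|_{K,c}^2\le Kc\,\|(\mathrm{Id}-\Pi)W(\mathrm{Id}-\Pi)\|_{\rm op}\le3\gamma^2/16 .
$$

Thus $\|g'\|_{K,c}\ge\gamma/2$. Fix projections $Q_k$ that attain this norm, and define the *energy* of a set of locations as its sum of $\|g'_\ell\|^2$.

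Call $\ell$ *useful* if $\max_k\|Q_kg'_\ell\|\ge\gamma\|g'_\ell\|/4$ and $\|g'_\ell\|^2\ge\gamma^2/(16L)$. The other locations contribute at most $\gamma^2/8$ to $\|g'\|_{K,c}^2$. So the useful locations have energy at least $\gamma^2/8$.

**Line 2 finds their scales.** If $\|g'_\ell\|>\rho_\ell$, the noise of $X''_\ell$ along $g'_\ell$ exceeds $\|g'_\ell\|/2$ in magnitude. This has probability at most $4\tau^2/\|g'_\ell\|^2$. The expected energy of such locations is thus at most $4\tau^2L$. Also, $\mathbb E\sum_\ell\rho_\ell^2\le12+8(1+q\tau^2L)\le28q$.

By Markov's inequality and Eq. 9, with probability at least $0.8$ this energy is at most $\gamma^2/32$ and $\sum_\ell\rho_\ell^2\le280q$. Condition on such an outcome. The locations with $\|g'_\ell\|<2^{-I}\rho_\ell$ then also have energy at most $\gamma^2/32$.

Call a useful location *regular* if $2^{-I}\rho_\ell\le\|g'_\ell\|\le\rho_\ell$. The regular locations have energy at least $\gamma^2/16$. Each has an $i\in\{0,\dots,I\}$ with $2^{-i-1}\rho_\ell<\|g'_\ell\|\le2^{-i}\rho_\ell$. At this scale,

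$$
\gamma/10\le\|g'_\ell\|/\lambda_{\ell,i}\le1.\tag{10}
$$

**Most regular directions are popular.** Take a $1/2$-net of the unit sphere in the range of each $Q_k$, with at most $K5^c$ points in total. For regular $\ell$, the vector $v_\ell=g'_\ell/\|g'_\ell\|$ satisfies $\langle x,v_\ell\rangle\ge\gamma/8$ for some net point $x$. Assign $\ell$ to one such class $(i,x)$.

Within a class, let $E$ be the set of light members whose $v_\ell$ is not $(\alpha,\beta)$-popular at scale $i$, and let $\pi$ be its weight. Fix $\ell\in E$. By Eq. 10, the members $\ell'\in E$ with $\langle v_\ell,v_{\ell'}\rangle\ge\gamma^2/128$ have weight below $\alpha$. Therefore

$$
\frac{\gamma^2\pi^2}{64}\le\Big\|\sum_{\ell\in E}p_\ell v_\ell\Big\|^2\le\pi\Big(\frac{\gamma^2\pi}{128}+\alpha\Big),
$$

which gives $\pi\le128\alpha/\gamma^2$.

Regular locations satisfy $\|g'_\ell\|^2\le\rho_\ell^2\le280q\,p_\ell$. By the choice of $\alpha$, the sets $E$ of all classes have total energy at most $\gamma^2/32$.

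The remaining regular locations have energy at least $\gamma^2/32$, and each is heavy or has a popular direction. In the second case, Lemma S.1 gives $a_\ell\ge\beta'\|g'_\ell\|$ with probability at least $1/2$, because $U$ lies in the range of $\Pi$. The conditioning events have joint probability at least $0.7$. Thus

$$
\mathbb E\,\mathrm{gain}\ge0.7\cdot\frac{\gamma^2}{32}\cdot\frac{\beta'^2}{4}=:\gamma'. \qquad ∎
$$

*Proof of Theorem 3.1.* Take $\gamma'$ from Lemma S.2 with parameter $\gamma/2$, and let $J=\lceil2/(\gamma'\gamma^2)\rceil$. Split the examples into $J$ groups. Starting from $g^0=g$, let $h^j$ be the estimate of $g^j$ from group $j$, and put $g^{j+1}=g^j-h^j$. Samples for $g^j$ are obtained by subtracting the earlier estimates, which leaves the noise unchanged.

Let $\chi_j$ indicate that $\|g^j\|_{K,c}\ge\gamma\|g^j\|/2$, and put $A=\|g\|^2+C\nu^2D/N$. Summing Lemma S.2 over the rounds gives

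$$
\mathbb E\|g^j\|^2\le A,\qquad\gamma'\sum_{j<J}\mathbb E[\chi_j\|g^j\|^2]\le A .
$$

Return $\hat g=\sum_{i<j}h^i$ for a uniformly random $j\in\{0,\dots,J-1\}$. Its error is $g^j$, and $\|g^j\|_{K,c}^2\le(\gamma^2/4+\chi_j)\|g^j\|^2$. Hence $\mathbb E\|g-\hat g\|_{K,c}^2\le\frac34\gamma^2A$ and $\mathbb E\|g-\hat g\|^2\le A$. Finally, $\hat g\in\mathcal M(P^J,J)$, and $J$ depends only on $\gamma$. ∎

### S.3 Proof of Theorem 3.2

**Lemma S.3.** *Let $\theta\in\mathcal M(K_1,c_1)$ be given with its cells and subspaces, where $c_1\le Cc$. Apply Theorem 3.1 to each cell with parameters $(\gamma,K,c+c_1)$, using $N\ge P$ examples. Put $\mathcal E=C\nu^2(Ld+K_1P)/N$. For every $\theta^\circ\in\mathcal M(K,c)$,*

$$
\mathbb E\|g-\hat g\|^2\le\|g\|^2+\mathcal E,\qquad
\mathbb E|\langle g-\hat g,\theta-\theta^\circ\rangle|\le(\gamma\|g\|+\sqrt{\mathcal E})\,\|\theta-\theta^\circ\| .
$$

*Moreover, $\theta-\eta\hat g\in\mathcal M(K_1P,\,c_1+C_\gamma)$, where $C_\gamma$ depends only on $\gamma$.*

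*Proof.* On each cell, $\theta-\theta^\circ$ belongs to $\mathcal M(K,c+c_1)$. Sum the bounds of Theorem 3.1 over the cells, and apply Cauchy–Schwarz. The bounds are in expectation, so all cells can use the same examples. The new subspaces are sums of a cell's subspace with the subspaces of its estimate. ∎

**Lemma S.4.** *Given any $\theta$, one can compute in time $\mathrm{poly}(L^c,b)$ a point $\tilde\theta\in\mathcal M(\lfloor2K\log L\rfloor+1,\,2c)$ with $\|\tilde\theta-\theta\|\le2\operatorname{dist}(\theta,\mathcal M(K,c))$.*

*Proof.* Guruswami and Sinop [21] prove the following for every matrix and all $m\ge c$. Some set of at most $m$ columns has squared Frobenius projection error at most $(m+1)/(m+1-c)$ times that of the best rank-$c$ approximation.

Take as candidates all spans of at most $2c$ blocks. Apply the result with $m=2c$ to each cluster of a nearest point in $\mathcal M(K,c)$. It gives $K$ candidates for which the squared distances from the blocks to their nearest candidate, sorted as $e_1\ge\dots\ge e_L$, sum to at most $2\operatorname{dist}^2(\theta,\mathcal M(K,c))$.

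While $u>0$ blocks remain, choose a candidate and $\lceil u/(2K)\rceil$ remaining blocks so as to minimize their largest distance to it. Project these blocks onto it and remove them. There are at most $\lfloor2K\log L\rfloor+1$ rounds.

At least $u/2$ remaining blocks are within squared distance $e_{\lfloor u/2\rfloor+1}$ of one of the $K$ candidates above. By pigeonhole, every block removed in that round costs at most $e_{\lfloor u/2\rfloor+1}$. Number the blocks in reverse order of removal. Block $i$ is removed when $u\ge i$, so the total cost is at most $\sum_ie_{\lfloor i/2\rfloor+1}\le2\sum_ie_i$. ∎

*Proof of Theorem 3.2.* Let $\theta^\circ\in\mathcal M(K,c)$ be at distance $a$ from $\theta^\star$. Set $\eta=\gamma=1/(12\kappa)$ and $J=\lceil12\kappa^2\log144\rceil$.

Throughout a phase, $c_1\le2c+JC_\gamma$ and $K_1\le(1+\log L)P$. Since $(1+\log L)P^2\le2\sqrt L\,P^2\le L+P^4$, enlarging $C$ gives $\mathcal E\le C\nu^2D/N$ at every step.

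**One step.** Put $x=\|\theta-\theta^\star\|$. For a target $\zeta>0$, use $\lceil CD(1+\sigma^2/\zeta^2)\rceil$ examples, so that $\mathcal E\le\gamma^2(x^2+\zeta^2)$. Write $\theta-\theta^\star=(\theta-\theta^\circ)+(\theta^\circ-\theta^\star)$. Lemma S.3 and $\|g\|\le x$ give

$$
\mathbb E\langle g-\hat g,\theta-\theta^\star\rangle\le(\gamma x+\sqrt{\mathcal E})(x+a)+(x+\sqrt{\mathcal E})a\le3\gamma x^2+C(a^2+\zeta^2),
$$

and $\mathbb E\|\hat g\|^2\le6x^2+2\zeta^2$. By the first condition of Eq. 2,

$$
\mathbb E\|\theta-\eta\hat g-\theta^\star\|^2
\le\Big(1-\frac{2\eta}\kappa+6\eta\gamma+6\eta^2\Big)x^2+C(a^2+\zeta^2)
=\Big(1-\frac1{12\kappa^2}\Big)x^2+C(a^2+\zeta^2).
$$

**One phase.** By Lemma S.4, recompression takes error $x$ to at most $3x+2a$, whose square is at most $18x^2+8a^2$. The $J$ steps contract squared error by a factor of $144$, apart from the additive terms. So the error $x_i$ after phase $i$ satisfies

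$$
\mathbb Ex_i^2\le\tfrac18\mathbb Ex_{i-1}^2+C_1(a^2+\zeta_i^2)
$$

for some $C_1=C_1(\kappa)$.

**All phases.** Choose $\zeta_i^2=4^{-i}r^2/(2C_1)$. By induction, $\mathbb Ex_i^2\le4^{-i}r^2+2C_1a^2$. Stop at the first $i$ with $18\cdot4^{-i}r^2\le\varepsilon^2$. The final recompression then gives the stated error. Summing $CD(1+4^i\sigma^2/r^2)$ over the phases gives the stated sample size. The runtime follows from Theorem 3.1 and Lemma S.4.

**Local version.** Multiply the squared error of each iterate by the indicator that all earlier iterates lie within distance $r_1$ of $\theta^\star$. The recursions above hold for these quantities. In phase $i$, each has expectation at most $C(4^{-i}r^2+a^2)$. Markov's inequality, summed over the possible times of first exit, bounds the exit probability by $C(r^2+a^2\log(2r/\varepsilon))/r_1^2$. ∎

### S.4 Proof of Theorem 3.3

Start at $\theta^0=0$, and take $J=\lceil\gamma^{-2}\rceil$ steps of Lemma S.3 with $\eta=\gamma r/G_0$, without recompression. The stated sample size ensures $\mathcal E\le\gamma^2G_0^2$ at every step, and hence $\mathbb E\|\hat g\|^2\le6G_0^2$.

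Put $x_j^2=\mathbb E\|\theta^j-\theta^\circ\|^2$ and $f_j=\mathbb EF(\theta^j)-F(\theta^\circ)$. Convexity and Lemma S.3 give

$$
x_{j+1}^2\le x_j^2-2\eta f_j+4\gamma^2rx_j+6\gamma^2r^2\le(1+2\gamma^2)x_j^2-2\eta f_j+8\gamma^2r^2 .
$$

Multiply by $w_j=(1+2\gamma^2)^{-j-1}\ge e^{-4}$ and sum over $j<J$. This yields $2\eta\sum w_jf_j\le r^2+8\gamma^2r^2\sum w_j$. Return $\theta^j$ with probability proportional to $w_j$. The expected excess loss is at most $\frac12(e^4+8)\gamma G_0r\le32\gamma G_0r$. Replacing $\gamma$ by $\gamma/32$ completes the proof. ∎

### S.5 Proof of Theorem 4.1

Let $V$ be a $1/3$-separated subset of the unit ball of $\mathbb R^b$, with $|V|\ge3$. Draw the blocks independently and uniformly from $tV$, where $t^2=\sigma^2\log|V|/(20N)$.

Reveal all blocks but one. Any two values of the remaining block give data distributions with KL divergence at most $2Nt^2/\sigma^2=\log|V|/10$. By Fano's inequality, every rule misidentifies the block with probability at least $1-\frac1{10}-\frac{\log2}{\log3}\ge\frac14$. An estimate closer than $t/6$ would identify it. So each block contributes expected squared error at least $t^2/144$.

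By a volume argument, the unit ball of $\mathbb R^k$ contains a $1/3$-separated set of size $3^k$.

(a) If $c\ge\log K$, take $V$ of size $3^c$ inside one $c$-dimensional subspace. Otherwise $3\le K\le3^b$. Then take $V$ of size $K$, with one subspace through each point. In both cases the hypermodules are fixed in advance, and $\log|V|\ge d/2$.

(b) Take $|V|=3^b$. Draw the parameters of one task as above, and copy them to all tasks. The joint parameter has at most $K$ distinct blocks, so it lies in $\mathcal M(K,1)$. A learner that sees only one task faces independent blocks, and incurs error $\Omega(\sigma^2b/N)$ on each. Summing over the tasks proves the claim. ∎
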